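# Intransitive Tie-Breaking and Unique Implementation in Selective Contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan (2024) characterizes the cut-offs that anonymous contests can induce in a symmetric equilibrium when ex ante identical agents choose between two effort levels. We determine for which numbers of agents and prizes every such cut-off can be made the only Bayesian Nash equilibrium, asymmetric equilibria included, if the allocation rule may depend on agents' names. Type distributions and costs are assumed continuous and strictly increasing. With one prize, every feasible cut-off can be implemented exactly and uniquely, for any number of agents. If that number is odd, it suffices to mix a lottery with the standard contest and to break ties by one intransitive rule that depends on neither the distribution nor the costs. No such universal rule exists for an even number of agents above two. With two or more prizes, there are environments in which every contest has an equilibrium that is worse than Yan's optimum. If all agents but one are selected, the loss can approach one half as the number of agents grows.

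**Keywords:** selective contest, unique implementation, tie-breaking, asymmetric equilibrium, entry game

## 1 Introduction

A selective contest identifies able candidates only if their effort reflects their ability. Effort can also reflect expectations about rivals. If one applicant is expected to prepare for an exam whatever her ability, the others may prefer to stay out, and this in turn justifies her preparation. Effort is then spent and nothing is learned. A designer who cannot choose the equilibrium needs a rule that excludes such outcomes.

Yan (2024) studies a principal who allocates $m$ prizes among $n$ ex ante identical agents with binary effort, and who weighs selection efficiency against effort cost. Restricting attention to anonymous rules and symmetric equilibria, that paper finds all feasible equilibrium cut-offs and optimizes over them. For $m=1$, it also shows that each feasible cut-off is the only *symmetric* equilibrium of a quota mechanism. We ask how far this uniqueness result can be strengthened.

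Asymmetric equilibria matter here. With one prize and at least three agents, there are environments in which every anonymous contest has an equilibrium yielding at most a $1/n$ share of the optimal payoff. A fixed priority order is no immediate remedy, because it gives different incentives to agents who are supposed to use the same cut-off.

Our main finding is that, with one prize, uniqueness costs nothing once anonymity is dropped. For every $n$, and for all continuous and strictly increasing type distributions and costs, each feasible cut-off is the only equilibrium of some contest. For odd $n$, we only change how ties among high-effort agents are broken. With three agents, the rule is rock-paper-scissors. In general, it is built recursively from three groups of possibly unequal sizes. The rule depends only on $n$, and in equilibrium it gives every type of every agent the same chance of selection as uniform tie-breaking does.

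We then prove two limits on further improvement. First, for even $n\ge4$, no single contest has the symmetric equilibrium of the one-prize standard contest as its only equilibrium in all environments. The principal must use information about the environment, and our construction for even $n$ does so. Second, whenever $2\le m<n$, the worst-equilibrium loss can come arbitrarily close to a $1/n$ share of the optimum under every contest, anonymous or not. For $m=n-1$, it can reach $1/2-O(n^{-1/2})$.

**Related literature.** The closest work is Yan (2024), from which we take the model, the feasible set and the payoff formula. Ghosh and Kleinberg (2016) study rank-order prizes when agents only decide whether to participate.

Asymmetric equilibria of symmetric entry games are well known. Tan and Yilankaya (2006) relate them to the curvature of the value distribution in auctions with participation costs. Espín-Sánchez, Parra and Wang (2023) give sufficient conditions for uniqueness in entry games, and Hefti (2017) does so for differentiable symmetric games. These results restrict the primitives of a given game. We design the game and impose no curvature or slope condition. Chawla and Hartline (2013) exclude asymmetric equilibria in a class of anonymous auctions with a continuum of bids. Sandomirskiy and Wincelberg (2026) characterize uniqueness under more permissive solution concepts, with applications to two-player contests.

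The idea of treating identical agents differently to obtain uniqueness comes from Segal (2003) and Winter (2004), whose schemes rank the agents. Our tie-breaking rules are cyclic and leave equilibrium incentives equal. Szech (2015), Drugov and Ryvkin (2017), and Goel and Goyal (2023) use biases or tie-breaking to raise effort or improve selection. Our parity argument rests on the singularity of skew-symmetric matrices of odd order. A related parity phenomenon is Kaplansky's (1945) result that completely mixed symmetric zero-sum games have an odd number of strategies.

Section 2 sets out the model. Section 3 constructs the tie-breaking rules, and Section 4 uses them to implement every feasible cut-off with one prize. Section 5 gives the two impossibility results, and Section 6 discusses their scope. Longer proofs are in the appendix.

## 2 Model

### 2.1 The Contest

The agents are $N=\{1,\dots,n\}$, and there are $m$ identical prizes of value one, where $0<m<n$. Private types $\theta_i\in[0,1]$ are independent, with common c.d.f. $F$ and mean $\mu$. Agents are risk neutral and act simultaneously. Low effort is free and high effort costs $c(\theta_i)$, so lower types are more able. An *environment* is a pair $(F,c)$ of continuous, strictly increasing functions on $[0,1]$ with $F(0)=0$ and $c\ge0$.

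Write $X$ for the set of agents who exert high effort. A *contest* is a publicly known rule $q$ that specifies selection probabilities $q_i(X)\in[0,1]$ with $\sum_iq_i(X)=m$ for every $X\subseteq N$. These requirements are Assumptions 1 and 3 of Yan (2024). A contest is *anonymous* if it is also invariant under permutations of the agents, which is Assumption 2 there.

Given $p\in[0,1]^n$, let $X$ contain each agent $j$ independently with probability $p_j$. Agent $i$'s *incentive* is

$$\Delta_i(p)=\mathbb E\big[q_i(X\cup\{i\})-q_i(X\setminus\{i\})\big].$$

She exerts high effort if $c(\theta_i)<\Delta_i(p)$ and low effort if $c(\theta_i)>\Delta_i(p)$. At most one type is indifferent, and we identify strategies that agree almost surely. Every best response is therefore described by a cut-off $s_i$, or equivalently by $p_i=F(s_i)$. The Bayesian Nash equilibria are exactly the fixed points of the map

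$$\Phi_i(p)=R(\Delta_i(p)),\qquad\text{where } R(x)=\Pr[c(\theta)<x].$$

The function $R$ is continuous and nondecreasing. Hence an equilibrium exists by Brouwer's theorem, and every equilibrium satisfies

$$p_i>p_j\ \Longrightarrow\ \Delta_i(p)>\Delta_j(p).\tag{2.1}$$

The *standard contest* selects high-effort agents before low-effort agents and breaks ties uniformly. Let $G(\pi)$ be its incentive when all coordinates of $p$ equal $\pi$. For $m=1$,

$$G(\pi)=\frac1n\sum_{k=0}^{n-2}(1-\pi)^k,\tag{2.2}$$

which is positive and nonincreasing. By Theorem 2 of Yan (2024) and its first corollary, the cut-offs that arise in symmetric equilibria of anonymous contests form the *feasible set*

$$\mathcal S=\{0\}\cup\{s\in[0,1]:c(s)\le G(F(s))\}.$$

### 2.2 Principal's Problem

The principal's payoff is $\eta-\lambda C$, where $\lambda>0$. Selection efficiency is $\eta=1-\mathbb E[\sum_i\theta_iq_i]/(m\mu)$, and $C$ is the expected effort cost per agent.

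Put $B(s)=\int_0^s(\mu-\theta)\,dF(\theta)$. Since $\sum_iq_i=m$,

$$\eta=\frac1{m\mu}\sum_i\mathbb E[(\mu-\theta_i)q_i]=\frac1{m\mu}\sum_i\Delta_iB(s_i).\tag{2.3}$$

In equilibrium, $\Delta_i=c(s_i)$ if $0<s_i<1$, and $B(s_i)=0$ otherwise. The payoff in any equilibrium is thus $\frac1n\sum_iu(s_i)$, where

$$u(s)=\frac{n\,c(s)B(s)}{m\mu}-\lambda\int_0^sc\,dF.$$

The optimal payoff in Yan (2024) is $u^*=\max_{s\in\mathcal S}u(s)$. It is our benchmark throughout.

**Definition 1 (Unique implementation).** A contest *uniquely implements* $s$ if its only equilibrium has $s_i=s$ for all $i$. The *guarantee* of a contest is the principal's lowest payoff over its equilibria.

**Proposition 1.** Let $m=1$ and $n\ge3$, let $F$ be uniform, and let $c(\theta)=0.6+0.1\theta$. For all $\lambda<n$ sufficiently close to $n$, we have $u^*>0$, and every anonymous contest has guarantee at most $u^*/n$.

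*Proof.* Let $g_k$ be the increase in an agent's selection probability from high effort when $k$ others exert high effort. Anonymity gives $g_1\le1/2$. Set $p_1=R(g_0)$ and $p_i=0$ for $i>1$. Each $i>1$ has incentive $(1-p_1)g_0+p_1g_1$. This is at most $0.6$ if $p_1\in\{0,1\}$. Otherwise $g_0=0.6+0.1p_1$, and it is at most $0.6-0.1p_1^2$. So $p$ is an equilibrium, and its payoff is at most $\frac1n\max_{[0,1]}u$.

At $\lambda=n$, we have $u(s)=-ns^2(0.55+0.1s)$. The maximizers of $u$ on $[0,1]$ therefore approach $0$ as $\lambda\uparrow n$. They eventually lie in $\mathcal S$, because $G(0)=1-1/n>c(0)$. Finally, $u^*>0$ because $u'(0)=0.6(n-\lambda)>0$. ∎

## 3 The Synchronization Property

By (2.1), an asymmetric profile cannot be an equilibrium if some agent exerts effort more often than another without having a larger incentive. We look for rules under which every asymmetric profile contains such a pair.

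A *tie-breaking rule* $\tau$ on a finite set $M$ assigns to each nonempty $X\subseteq M$ a probability distribution $(\tau_i(X))_{i\in X}$ on $X$. A *schedule* is a nondecreasing function $V:\{1,2,\dots\}\to[0,\infty)$, interpreted as the value of the prize given the number of claimants. For $p\in[0,1]^M$, write $X^i=X\cup\{i\}$ and

$$W_i(p)=\mathbb E\big[V(|X^i|)\,\tau_i(X^i)\big].$$

Call $p$ *constant* if all its coordinates are equal.

**Definition 2 (Synchronizing rule).** The rule $\tau$ is *synchronizing* if the following hold for every schedule $V$ and every $p\in[0,1]^M$.

- (a) If $p$ is constant, then $W_i(p)=\mathbb E[V(|X^i|)/|X^i|]$ for all $i$.
- (b) If $p$ is not constant, then there are $i,j$ with $p_i>p_j$ and $W_i(p)\le W_j(p)$.

Condition (a) says that the rule agrees with uniform tie-breaking at symmetric profiles. The contest itself only requires $V\equiv1$. General schedules make induction possible, because a group's chance of receiving the prize grows with its number of claimants.

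**Lemma 1.** Let $M_1,M_2,M_3$ be disjoint nonempty sets of sizes $n_1,n_2,n_3$, each with a synchronizing rule. Suppose that $L=\max_gn_g$ satisfies $L\le n_gn_h$ whenever $g\ne h$. Then $M_1\cup M_2\cup M_3$ has a synchronizing rule.

*Proof.* Read group indices modulo $3$, and put $\varepsilon_g=L/(n_gn_{g+1})\le1$. A sole claimant wins. If $|X|\ge2$, proceed as follows.

1. Draw two distinct members of $X$ uniformly at random.
2. If both are in the same group, choose that group. If they are in groups $g$ and $g+1$, choose $g$ with probability $(1+\varepsilon_g)/2$ and $g+1$ otherwise.
3. Apply the chosen group's rule to *all* of its members in $X$.

Appendix A.1 shows that this rule is synchronizing. ∎

Each group has an advantage over one group and a disadvantage against the other. The weights $\varepsilon_g$ make these cancel at symmetric profiles. At other profiles, they are large enough to offset the advantage that a frequent claimant has from not competing against herself.

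**Example 3.1 (Rock-paper-scissors).** With three single-agent groups, agent $i$ wins a two-way tie against agent $i+1$ modulo $3$, and three-way ties are broken uniformly.

Lemma 1 does not apply to the sizes $(3,1,1)$, so five agents need a separate construction.

**Lemma 2.** The following rule on $\mathbb Z_5$, extended to all nonempty sets by rotation, is synchronizing.

| Claimants $X$ | Winner drawn uniformly from |
|---|---|
| $\{0\}$ or $\{0,2\}$ | $\{0\}$ |
| $\{0,1\}$ or $\{0,1,3\}$ | $\{1\}$ |
| $\{0,1,2\}$ | $\{0,2\}$ |
| $\{0,1,2,3\}$ | $\{1,3\}$ |
| $\mathbb Z_5$ | $\mathbb Z_5$ |

*Proof.* See Appendix A.2. ∎

**Proposition 2.** Every set with an odd number $n$ of elements has a synchronizing rule.

*Proof.* The case $n=1$ is trivial, and $n=5$ is Lemma 2. If $n\equiv3\pmod4$, apply Lemma 1 to the sizes $(k,k,1)$ with $k=(n-1)/2$. If $n\equiv1\pmod4$ and $n\ge9$, apply it to $(k,k,3)$ with $k=(n-3)/2\ge3$. In both cases the sizes are odd and smaller than $n$, and $L=k$ is at most the product of any two of them. The claim follows by induction. ∎

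## 4 Unique Implementation

In this section there is a single prize. For odd $n$, fix a synchronizing rule $\tau$ on $N$. Let $q^\tau$ allocate the prize by $\tau$ if $X\neq\varnothing$, and uniformly if $X=\varnothing$. This is the standard contest with a different tie-breaking rule.

**Theorem 1.** Let $m=1$ and let $n$ be odd. For every environment and every $t\in[0,1]$, the contest that uses $q^\tau$ with probability $t$ and a uniform lottery otherwise has exactly one equilibrium. In it, every agent exerts high effort with the probability $\pi$ that solves $\pi=R(tG(\pi))$.

*Proof.* The case $t=0$ is immediate, so let $t>0$. With $V\equiv1$,

$$W_i(p)=\frac{\Delta_i(p)}t+\frac1n\prod_{l\ne i}(1-p_l).$$

Suppose that $p$ is an equilibrium and $p_i>p_j$. The first term is strictly larger for $i$ than for $j$ by (2.1), and the second is weakly larger. Thus $W_i>W_j$ for every such pair, and condition (b) forces $p$ to be constant.

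By condition (a), the incentive at a constant profile $\pi$ is $tG(\pi)$. Since $R(tG(\pi))$ is continuous and nonincreasing in $\pi$, it has exactly one fixed point. ∎

The single parameter $t$ thus plays the role of the quota in Proposition 4 of Yan (2024), with uniqueness now among all equilibria. For even $n$, we give one agent an incentive that does not depend on the others' behavior, and synchronize the remaining agents.

**Theorem 2.** Let $m=1$ and $n\ge2$. In every environment, every $s\in\mathcal S$ is uniquely implemented by some contest. In particular, for every $\lambda>0$, some contest has guarantee $u^*$.

*Proof.* The uniform lottery uniquely implements $s=0$. For $s>0$, put

$$\pi^*=F(s),\qquad x=G(\pi^*)\in(0,1),\qquad t=c(s)/x\in(0,1].$$

Then $R(tx)=\pi^*$, so Theorem 1 settles odd $n$.

Let $n$ be even, and fix a synchronizing rule $\tau$ on $M=N\setminus\{n\}$. Use a uniform lottery with probability $1-t$, and the following rule with probability $t$.

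1. If $X\cap M\ne\varnothing$, agent $n$ wins with probability $x$ if $n\in X$ and with probability $0$ otherwise. If she does not win, the prize is allocated by $\tau(X\cap M)$.
2. If $X=\{n\}$, agent $n$ wins.
3. If $X=\varnothing$, agent $n$ wins with probability $1-x$, and each other agent wins with probability $x/(n-1)$.

Agent $n$'s incentive is $tx$ whatever the others do, so $p_n=\pi^*$ in every equilibrium. For $i\in M$, with $W_i$ computed on $M$ for $V\equiv1$,

$$\frac{\Delta_i}{t}=(1-\pi^*x)W_i-\frac{(1-\pi^*)x}{n-1}\prod_{l\in M\setminus\{i\}}(1-p_l).$$

As in Theorem 1, every equilibrium is constant on $M$, say equal to $\pi$. At such a profile, condition (a) gives $W_i=\frac1{n-1}\sum_{k=0}^{n-2}(1-\pi)^k$. Hence $\Delta_i=t\Lambda(\pi)$, where

$$(n-1)\Lambda(\pi)=(1-\pi^*x)\sum_{k=0}^{n-3}(1-\pi)^k+(1-x)(1-\pi)^{n-2}.$$

This is nonincreasing, so $\pi=R(t\Lambda(\pi))$ has exactly one solution.

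By (2.2), $\sum_{k=0}^{n-2}(1-\pi^*)^k=nx$, and therefore $(1-\pi^*)^{n-1}=1-n\pi^*x$. Substituting in the expression for $\Delta_i/t$ gives

$$(n-1)\Lambda(\pi^*)=(1-\pi^*x)nx-x(1-n\pi^*x)=(n-1)x.$$

The solution is thus $\pi^*$. ∎

## 5 Limits of Unique Implementation

For even $n$, our contest depends on the environment through $x$, even when $t=1$. Some dependence of this kind is unavoidable.

**Theorem 3.** Let $m=1$. There is a single contest whose only equilibrium, in every environment, is the symmetric equilibrium of the standard contest if and only if $n$ is odd or $n=2$. The impossibility for even $n\ge4$ holds even if $F$ is uniform and $c$ is restricted to be affine.

*Proof.* See Appendix A.3. ∎

When effort is rare, almost all ties involve two agents, and whatever one of them gains the other loses. To first order, tie-breaking then adds a skew-symmetric matrix to the agents' interactions. Asymmetric perturbations form a space of dimension $n-1$. If this dimension is odd, the added matrix has a null direction, along which tie-breaking cannot counteract an emerging asymmetry.

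With several prizes, knowledge of the environment is no longer enough.

**Theorem 4.**

- (i) For all $2\le m<n$ and $\delta>0$, there are an environment and a weight $\lambda>0$ such that $u^*>0$ and every contest has guarantee at most $(1-1/n+\delta)u^*$.
- (ii) For $m=n-1$ and large $n$, there are an environment and a weight $\lambda>0$ such that $u^*>0$ and every contest has guarantee at most $(1/2+O(n^{-1/2}))u^*$.

*Proof.* See Appendix A.4. ∎

The principal motivates effort by the threat of rejection, and she has only $n-m$ rejections to distribute. When low effort becomes more common, this threat is spread over more agents. In the environments we construct, it can then no longer motivate all of them, however it is assigned.

Theorem 2 and Theorem 4(i) with $\delta<1/n$ give a complete classification.

**Corollary 4.1.** Fix $0<m<n$. Every feasible cut-off of every environment is uniquely implemented by some contest if and only if $m=1$.

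## 6 Conclusion

With one prize, Yan's feasible set survives intact when the principal insists on a unique equilibrium, provided that she may use agents' names. For an odd number of agents, one tie-breaking rule serves in all environments. For an even number above two, no single rule does. With several prizes, uniqueness can be impossible at the optimum, and every contest can entail a loss in its worst equilibrium.

The positive results use the assumption that agents share $F$ and $c$. They concern Bayesian Nash equilibrium, and we do not claim dominance solvability or convergence of learning. We also do not claim that the loss bounds in Theorem 4 are tight, or that $u^*$ is the best payoff attainable with unequal cut-offs.

## Appendix A Proofs

### A.1 Proof of Lemma 1

Fix a schedule $V$. Suppose that group $g$ has $k_g$ claimants, and put $k=k_1+k_2+k_3$. For $k\ge2$, group $g$ is chosen with probability

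$$\rho_g=\frac{k_g}{k}\left(1+\frac{\varepsilon_gk_{g+1}-\varepsilon_{g-1}k_{g-1}}{k-1}\right).\tag{A.1}$$

**Differences within a group.** We first show that $\rho_g$ is nondecreasing in $k_g\ge1$ when the other two counts are fixed. Let $\ell=k_{g+1}+k_{g-1}$. If $\ell=0$, then $\rho_g=1$. Otherwise, let $\omega$ be the probability that $g$ is chosen given that exactly one drawn agent belongs to it. This probability does not depend on $k_g$, and

$$\rho_g=\omega\left(1-\frac{\binom\ell2}{\binom{k_g+\ell}2}\right)+(1-\omega)\frac{\binom{k_g}2}{\binom{k_g+\ell}2}.$$

Both terms are nondecreasing in $k_g$.

It follows that $V_g(k_g)=\mathbb E[V(k)\rho_g]$ is a schedule, where the expectation is over the other two groups. By independence, for $i\in M_g$, the quantity $W_i$ equals its counterpart for group $g$'s own rule under the schedule $V_g$. If $p$ is not constant on $M_g$, condition (b) for that rule supplies the required pair.

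**Differences between groups.** Now suppose that $p$ equals $\pi_g$ on each $M_g$. Choose one representative from each group, and let $Y$ be the number of claimants other than the three representatives. Define

$$h(k)=\frac{V(k)}k,\qquad f(k)=\frac{V(k)}{k(k-1)}\ \ (k\ge2),\qquad f(1)=0,\qquad\Theta=\mathbb E f(Y+2)\ge0.$$

Let $\mathbb E_g$ denote expectation with the representative of $g$ added to the claimants, and let $A_g=\mathbb E_gh(k)$. By condition (a) for group $g$ and by (A.1), the common value of $W_i$ on $M_g$ is

$$W_g=\mathbb E_g[V(k)\rho_g/k_g]=A_g+\varepsilon_g\mathbb E_g[f(k)k_{g+1}]-\varepsilon_{g-1}\mathbb E_g[f(k)k_{g-1}].$$

Since members of a group claim with equal probabilities,

$$\mathbb E_g[f(k)k_{g\pm1}]=n_{g\pm1}\pi_{g\pm1}\big[(1-\pi_{g\mp1})\Theta+\pi_{g\mp1}\mathbb Ef(Y+3)\big].$$

Moreover, $\varepsilon_gn_{g+1}=\varepsilon_{g-1}n_{g-1}=\kappa_g$, where $\kappa_g=L/n_g\ge1$. The terms in $\pi_{g+1}\pi_{g-1}$ cancel, leaving

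$$W_g=A_g+\kappa_g(\pi_{g+1}-\pi_{g-1})\Theta.\tag{A.2}$$

When $\pi_1=\pi_2=\pi_3$, this is condition (a).

For distinct groups $g$ and $g'$, let $\xi\in\{0,1\}$ indicate whether the third group's representative is a claimant. Then

$$A_g-A_{g'}=(\pi_g-\pi_{g'})\,\mathbb E\big[h(Y+\xi+1)-h(Y+\xi+2)\big].$$

Since $V$ is nonnegative and nondecreasing, both $h(k-1)-h(k)$ and $h(k)-h(k+1)$ are at most $f(k)$ for $k\ge2$. Taking $k=Y+2$ yields

$$A_g-A_{g'}\le(\pi_g-\pi_{g'})\Theta\qquad\text{whenever }\pi_g\ge\pi_{g'}.\tag{A.3}$$

Suppose that the $\pi_g$ are not all equal. Rotate the labels so that $\pi_1$ is maximal and $\pi_3<\pi_1$. If $\pi_2>\pi_3$, then (A.2) and (A.3) give

$$W_2-W_3\le\Theta\big[(\pi_2-\pi_3)-\kappa_2(\pi_1-\pi_3)-\kappa_3(\pi_1-\pi_2)\big]\le0.$$

If $\pi_2\le\pi_3$, they give

$$W_1-W_3\le\Theta\big[(\pi_1-\pi_3)-\kappa_1(\pi_3-\pi_2)-\kappa_3(\pi_1-\pi_2)\big]\le0.$$

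Condition (b) holds in both cases. ∎

### A.2 Proof of Lemma 2

The rule is invariant under rotation. Summed over all $k$-element sets, each agent's winning probabilities therefore total $\binom5k/5=\binom4{k-1}/k$. This gives condition (a).

For condition (b), write $\bar x=1-x$ and define

$$\Gamma(x,z)=V(1)\bar x\bar z+V(2)(x\bar z+\bar xz)+V(3)xz,\qquad\Psi(x)=V(3)\bar x+V(4)x.$$

Both functions are nonnegative and nondecreasing in each argument, and

$$z\Psi(x)-x\Psi(z)=V(3)(z-x).\tag{A.4}$$

The table gives $W_i=D(p_{i+1},p_{i+2},p_{i+3},p_{i+4})$, where

$$D(w,x,y,z)=\bar w\bar y\,\Gamma(x,z)+\tfrac12wx\bar y\,\Psi(z)+\tfrac12\bar wyz\,\Psi(x)+\tfrac15V(5)wxyz.$$

This function is affine in each argument and has three properties on $[0,1]^4$.

- **(D1)** $D(w,x,y,z)=D(y,z,w,x)$, and $D$ is nondecreasing in $x$ and $z$.
- **(D2)** Exchanging an argument in an odd position with a weakly smaller argument in an even position does not decrease $D$.
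- **(D3)** $D(y,x,w,z)-D(w,x,y,z)=\frac12V(3)(w-y)(z-x)$.

Property (D1) is immediate. For (D2), by (D1) it suffices to consider positions $(1,2)$ and $(1,4)$. The change from an exchange is the difference of the two arguments multiplied by the change from exchanging $1$ and $0$. So (D2) follows from

$$D(1,0,y,z)=0\le D(0,1,y,z),\qquad D(1,x,y,0)=\tfrac12x\bar yV(3)\le\bar y\,\Gamma(x,1)\le D(0,x,y,1).$$

Likewise, the difference in (D3) is $(w-y)[D(0,x,1,z)-D(1,x,0,z)]$, and (A.4) evaluates the bracket.

Suppose that (b) fails at some nonconstant $p$. Then $p_i>p_j$ always implies $W_i>W_j$.

**Reduction to two orderings.** By (D1), $W_{i+2}=D(p_i,p_{i+1},p_{i+3},p_{i+4})$. If $p_{i+1}\le p_i<p_{i+2}$, then (D2) and (D1) give

$$W_{i+2}\le D(p_{i+1},p_i,p_{i+3},p_{i+4})\le W_i,$$

a contradiction. If $p_{i+1}\ge p_i>p_{i+2}$, both inequalities reverse, again a contradiction. Hence, for each $i$,

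$$p_{i+2}>p_i\Rightarrow p_{i+1}>p_i,\qquad p_{i+2}<p_i\Rightarrow p_{i+1}<p_i.$$

Call this pair of implications $(L_i)$.

Rotate the labels so that $p_0$ is maximal and $p_4<p_0$. Then $(L_4)$ gives $p_1\ge p_4$.

Suppose that $p_3=p_0$. Then $(L_2)$ gives $p_2\le p_4<p_0$, and $(L_0)$ gives $p_1<p_0=p_3$. Now $(L_1)$ gives $p_2>p_1\ge p_4$, a contradiction. Thus $p_3<p_0$.

Next, $(L_3)$ gives $p_3<p_4\le p_1$. Then $(L_1)$ gives $p_2<p_1$, and $(L_0)$ gives $p_1<p_0$. Finally, by $(L_2)$, $p_2<p_4$ implies $p_2<p_3$. Two cases remain.

**Case 1: $p_2<p_3<p_4\le p_1<p_0$.** Applying (D2) twice, then (D3), then (D1), we obtain

$$\begin{aligned}W_0=D(p_1,p_2,p_3,p_4)&\le D(p_4,p_2,p_3,p_1)\le D(p_4,p_3,p_2,p_1)\\&\le D(p_2,p_3,p_4,p_1)\le D(p_2,p_3,p_4,p_0)=W_1.\end{aligned}$$

This contradicts $p_0>p_1$.

**Case 2: $p_3<p_4\le p_2<p_1<p_0$.** Here $W_0>W_2$ and $W_4>W_3$, so

$$\Omega=\bar p_2(W_0-W_2)+\bar p_3(W_4-W_3)>0.$$

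Using (D1), write

$$\begin{aligned}W_0&=D(p_1,p_2,p_3,p_4),&W_2&=D(p_0,p_1,p_3,p_4),\\W_4&=D(p_0,p_1,p_2,p_3),&W_3&=D(p_1,p_2,p_4,p_0).\end{aligned}$$

We show that each part of $D$ makes a nonpositive contribution to $\Omega$.

The first two terms of $D$ sum to $\bar yP(w,x,z)$, where $P=\bar w\Gamma(x,z)+\frac12wx\Psi(z)$ is nonnegative and nondecreasing in $z$. They contribute

$$\bar p_3\big[\bar p_2P(p_1,p_2,p_4)-\bar p_4P(p_1,p_2,p_0)\big]+\bar p_2\bar p_3\big[P(p_0,p_1,p_3)-P(p_0,p_1,p_4)\big]\le0.$$

The third term contributes $\frac12(p_3\bar p_0\,a-p_4\bar p_1\,b)$, where

$$a=\Psi(p_1)(\bar p_3p_2-\bar p_2p_4),\qquad b=\Psi(p_2)(\bar p_3p_0-\bar p_2p_3)\ge0.$$

By (A.4), $p_2\Psi(p_1)\le p_1\Psi(p_2)\le p_0\Psi(p_2)$. Also $p_4\Psi(p_1)\ge p_3\Psi(p_2)$. Hence $a\le b$. Since $0\le p_3\bar p_0\le p_4\bar p_1$, this contribution is nonpositive.

The fourth term contributes

$$\tfrac15V(5)\big[\bar p_2p_1p_3p_4(p_2-p_0)+\bar p_3p_0p_1p_2(p_3-p_4)\big]\le0.$$

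Thus $\Omega\le0$, a contradiction. ∎

### A.3 Proof of Theorem 3

Theorem 1 with $t=1$ covers odd $n$. For $n=2$, the standard contest has the constant incentive $1/2$, and hence a unique equilibrium.

Let $n\ge4$ be even. Suppose that $q$ has the stated property for uniform $F$ and all affine costs. Write $\mathbf 1$ for the all-ones vector. For $\pi\in(0,1)$, the cost $c(\theta)=G(\pi)\theta/\pi$ makes $\pi\mathbf 1$ the symmetric equilibrium of the standard contest. Therefore

$$\Delta_i(\pi\mathbf 1)=G(\pi)\qquad\text{for all }i.\tag{A.5}$$

As an identity of polynomials, this also holds at $\pi=0$.

**The interaction matrix.** At $\pi\mathbf 1$, the covariance between $q_i(X)$ and the indicator of $i\in X$ is $\pi(1-\pi)\Delta_i$. Summing over $i$ gives

$$\mathbb E\sum_{i\in X}q_i(X)=\pi+n\pi(1-\pi)G(\pi).$$

The standard contest satisfies the same identity, so the right side is $\Pr(X\ne\varnothing)$. Every $X$ has positive probability. Thus $q$ awards the prize within $X$ whenever $X\neq\varnothing$.

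Let $J(\pi)$ be the Jacobian of $\Delta$ at $\pi\mathbf 1$. Its diagonal is zero. For $i\ne j$,

$$J_{ij}(0)=q_i(\{i,j\})-q_i(\{j\})-\Delta_i(0)=q_i(\{i,j\})-(1-1/n).$$

Hence $J_{ij}(0)+J_{ji}(0)=-2\sigma$, where $\sigma=1/2-1/n>0$. We can therefore write

$$J(0)=\sigma(I-\mathbf 1\mathbf 1^{\top})+Z,\qquad Z^\top=-Z.$$

Differentiating (A.5) shows that all row sums of $J(0)$ are equal, so $Z\mathbf 1$ is a multiple of $\mathbf 1$. Since $\mathbf 1^\top Z\mathbf 1=0$, we have $Z\mathbf 1=0$. In particular, $Z$ maps $\mathbf 1^\perp$ into itself.

The matrix $I-\frac2\sigma J(0)$ multiplies $\mathbf 1$ by $2n-1$ and acts on $\mathbf 1^\perp$ as $-(I+\frac2\sigma Z)$. The identity plus a real skew-symmetric operator has positive determinant, and $\mathbf 1^\perp$ has odd dimension. Thus

$$\det\big(I-\tfrac2\sigma J(\pi)\big)<0\tag{A.6}$$

at $\pi=0$, and by continuity for all small $\pi>0$.

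**A second equilibrium.** Fix such a $\pi$, small enough that $c(\theta)=G(\pi)+\sigma(\theta-\pi)/2$ is nonnegative on $[0,1]$. With this cost, $\pi\mathbf 1$ is an interior fixed point of $\Phi$. The map $\Phi$ is smooth near that point, and its Jacobian there is $\frac2\sigma J(\pi)$.

We use a standard property of the fixed point index (see Granas and Dugundji, 2003). If a continuous self-map $\Phi$ of a cube has exactly one fixed point, that point has index $1$. If $\Phi$ is smooth near an interior fixed point at which $I-\Phi'$ is nonsingular, the index is the sign of $\det(I-\Phi')$. By (A.6), $\pi\mathbf 1$ has index $-1$. So $q$ has another equilibrium, a contradiction. ∎

### A.4 Proof of Theorem 4

Call agent $i$ *active* if $p_i>0$.

**Claim.** Suppose that $\Phi$ maps $[0,\hat p]^n$ into itself, where $\hat p\le 1$, and that an integer $k\ge0$ satisfies

$$c(0)\big(1+k(1-\hat p)\big)\ge n-m.\tag{A.7}$$

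Then some equilibrium has at most $k$ active agents.

*Proof of the claim.* We have $\Delta_i\le1-\mathbb Eq_i(X\setminus\{i\})$. So $(1-p_i)\Delta_i$ is at most the probability that $i$ exerts low effort and is not selected. For every $T\subseteq N$, this gives an inequality in the style of Border (1991):

$$\sum_{i\in T}(1-p_i)\Delta_i(p)\le n-m.\tag{A.8}$$

Let $K=\{p\in[0,\hat p]^n:\sum_ip_i\le k\hat p\}$. If $p\in K$ and $|T|=k+1$, then $\sum_{i\in T}(1-p_i)\ge1+k(1-\hat p)>0$. By (A.7) and (A.8), the members of $T$ cannot all have $\Delta_i(p)>c(0)$. Thus $\Phi(p)$ has at most $k$ positive coordinates, and so it lies in $K$. Brouwer's theorem gives a fixed point in $K$, which proves the claim.

In both parts we specify the cost by quantile, $\hat c=c\circ F^{-1}$. The map $\Phi$ depends on the environment only through $\hat c$.

**Part (i).** Put $\gamma=1-m/n\ge1/n$. In the standard contest at $\pi\mathbf 1$, a high-effort agent is selected with probability $m/n+(1-\pi)G(\pi)$. She can be rejected only if at least $m\ge2$ others exert high effort, so this probability is $1-O(\pi^2)$. Hence

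$$G(\pi)=\gamma(1+\pi)+O(\pi^2).$$

In this part, all implied constants depend only on $n$. In particular, they do not depend on the contest.

For small $\varepsilon>0$, let $\hat c$ rise linearly from $G(\varepsilon)-\varepsilon^2$ at $0$ to $G(\varepsilon)$ at $\varepsilon$, and continue with slope $\gamma/(2\varepsilon)$. Then $\hat c\ge\gamma$, and

$$R(x)\le\varepsilon+\frac{2\varepsilon}\gamma\max\{x-G(\varepsilon),0\}.\tag{A.9}$$

Fix any contest. Since $\Delta_i\le1$, the map $\Phi$ takes values in $Q=[0,3n\varepsilon]^n$. We show that some equilibrium has an inactive agent. This is immediate if some $\Delta_i$ is at most $\hat c(0)$ throughout $Q$.

Otherwise, every $\Delta_i$ exceeds $\gamma$ somewhere in $Q$. Its partial derivatives are bounded by $2$ in absolute value, so $\Delta_i(0)\ge\gamma-O(\varepsilon)$. By (A.8), $\sum_i\Delta_i(0)\le n\gamma$. Consequently, every $\Delta_i$ is at most $\gamma+O(\varepsilon)$ on $Q$. By (A.9), $\Phi$ maps $Q$ into $[0,\hat p]^n\subseteq Q$ for some $\hat p=\varepsilon+O(\varepsilon^2)$. For small $\varepsilon$,

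$$\hat c(0)\big(n-(n-1)\hat p\big)=n-m+\gamma\varepsilon+O(\varepsilon^2)>n-m.$$

The claim therefore applies with $k=n-1$.

Fix such an $\varepsilon$. Whatever $F$ and $\lambda$ are, every contest then has guarantee at most $(1-1/n)\max_{[0,1]}u$. It remains to choose them so that $u^*$ is close to $\max_{[0,1]}u$.

Take $\lambda=n/(2m)$. Let $F^{-1}$ range over increasing homeomorphisms of $[0,1]$ that converge in $L^1$ to the indicator of $(\varepsilon,1]$, and set $c=\hat c\circ F$. Then $u(F^{-1}(\pi))$ converges uniformly to

$$\frac nm\left[\hat c(\pi)\beta(\pi)-\frac12\int_0^\pi\hat c\right],\qquad\text{where }\beta(\pi)=\min\left\{\pi,\frac{\varepsilon(1-\pi)}{1-\varepsilon}\right\}.$$

The bracket vanishes at $0$. Its derivative is $\pi\hat c'+\hat c/2>0$ on $(0,\varepsilon)$, and at most $\gamma/2-\hat c/2\le0$ on $(\varepsilon,1)$. The limit thus has a positive maximum at $\varepsilon$. Since $\hat c(\varepsilon)=G(\varepsilon)$, the cut-off $F^{-1}(\varepsilon)$ is feasible. Hence $u^*$ is eventually positive and $u^*/\max_{[0,1]}u\to1$, which proves (i).

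**Part (ii).** For $m=n-1$, the standard contest rejects a low-effort agent with probability $\frac1n\sum_{j=0}^{n-1}\pi^j$ and a high-effort agent with probability $\pi^{n-1}/n$. Thus $G(\pi)=\frac1n\sum_{j=0}^{n-2}\pi^j$. Put

$$z=n^{-3/2},\qquad x=G(1-z)<1,\qquad k=\lceil n/2+2\sqrt n\,\rceil.$$

Bernoulli's inequality gives $x\ge(1-1/n)(1-nz/2)$. For large $n$, it follows that

$$x(1+kz)\ge1+\frac3{4n}-O(n^{-3/2})>1.$$

Choose a continuous, strictly increasing $\hat c$ with $\hat c(1-z)=x$ and $\hat c(\hat p)=1$. Take $\hat c(0)$ close enough to $x$, and $\hat p>1-z$ close enough to $1-z$, that (A.7) holds. Since $\Delta_i\le1$, the claim shows that every contest has an equilibrium with at most $k$ active agents.

Take $F(\theta)=\theta^\alpha$. As $\alpha$ ranges over $(0,\infty)$, the value $F(\mu)=(\alpha/(1+\alpha))^\alpha$ covers $(1/e,1)$. Choose $\alpha$ so that $F(\mu)=1-z$, and set $c=\hat c\circ F$. Then $\mu\in\mathcal S$, and $0\le B(s)\le B(\mu)$ for all $s$.

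Finally, set $\lambda=B(\mu)/(m\mu)>0$. By (2.3), an equilibrium with at most $k$ active agents has payoff at most $k\lambda$. On the other hand, $u^*\ge u(\mu)\ge(nx-1)\lambda>0$. Every guarantee is therefore at most

$$\frac{k}{nx-1}\,u^*=\left(\frac12+O(n^{-1/2})\right)u^*.\qquad∎$$
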